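# The Worst-Case Complexity of the Recursive Algorithm for the Minimum Norm Point in a Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Kise and Sekitani proved that their recursive algorithm finds the minimum norm point of a pointed polyhedron in finitely many iterations. We remove the pointedness assumption by a preprocessing that solves no linear systems, and we determine the order of the worst case. For $m$ generating points and rays in fixed dimension $n\ge2$, the algorithm makes $\Theta(m^{\lfloor n/2\rfloor})$ calls in the worst case. For $m\ge4n$, the outermost call alone can need $(m/n)^{\lfloor n/2\rfloor}$ iterations, which is tight up to a factor $2^{O(n)}$. When $n\ge4$, this happens whichever generating point is the initial point. If the initial points of all calls are chosen adversely, a cone with $n$ nearly orthonormal rays and only $2^n$ faces forces at least $\sqrt{(n-1)!}$ calls.

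## 1. Introduction

Finding the point of a polyhedron nearest to the origin is a basic step in classification, in nonnegative least squares and in submodular minimization. Let $P$ be a nonempty finite subset of the Euclidean space $E^n$, and let $R$ be a finite set of nonzero vectors of $E^n$. We write $C(P)$ for the convex hull and $Cone(R)$ for the conical hull, and put
$$K=C(P)+Cone(R),\qquad m=|P|+|R|,\qquad d=\lfloor n/2\rfloor .$$
The problem is
$$\min\{\|x\|\mid x\in K\},\tag{1.1}$$
and its solution is denoted by $Nr(K)$.

The classical finite method for polytopes is due to Wolfe [17]. De Loera, Haddock and Rademacher [6] showed that it can take exponential time. Disser and Mosis [8] extended this to further insertion rules, including the original one. The methods of Clarkson [5] and Gärtner [9] solve the problem in expected time linear in $m$ and subexponential in $n$. Linear programming, which reduces to the problem [6], now has strongly polynomial algorithms [14, 12].

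Sekitani and Yamamoto [15] gave a different method for polytopes, which calls itself on faces instead of solving linear systems. Kise and Sekitani [11] extended it to an algorithm $\mathcal N_P$ for (1.1). Their main theorem states that $\mathcal N_P$ is finite from any initial point if $Cone(R)$ is pointed. They also proved an $O(m^2)$ time bound in the plane. We know of no later bound for this algorithm, upper or lower.

We replace finiteness by explicit bounds and show that they are attained. Let $I$ be the number of faces on which the outermost call recurses, and let $W$ be the total number of calls at all depths.

1. For every pointed instance and all initial points, $W\le4^{n+1}n^{\lceil n/2\rceil}m^d$. With a preprocessing, arbitrary $R$ is handled within $n+1$ times this bound (Theorem 3.5).
2. For $n\ge2$ and $m\ge4n$, the largest value of $I$ lies between $(m/n)^d$ and $4(33m/n)^d$. The lower bound does not depend on how the subproblems are solved (Theorem 4.3 and Corollary 4.6).
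3. For suitably chosen initial points, $W\ge\sqrt{(n-1)!}$ on a simplicial cone (Theorem 4.5). So a factor $n^{\Omega(n)}$ in the first bound is necessary.

In particular, the $O(m^2)$ time bound of [11] also holds for $n=3$, and it is tight for $n=2,3$. These results concern the recursive algorithm. They do not give a faster method for (1.1) than those cited above.

The second result uses several known ideas. Amenta and Ziegler [1] constructed polytopes with planar shadows of order $m^d$. Our explicit substitute uses folding in the manner of Ben-Tal and Nemirovski [3]; see also [2] for shadows inscribed in a parabola. Gärtner, Jaggi and Maria [10] stretched a polytope away from a plane to obtain long regularization paths, and Black [4] used related rescalings for pivot rules. Morin, Prabhu and Zhang [13] proved an exponential bound for the gravitational method, another steepest descent method. Our contribution here is an estimate showing that the recursive algorithm traces the whole planar section, together with additional points that force this from every generator.

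Section 2 collects the known facts that we need. Section 3 states the algorithm and proves the upper bound. Section 4 constructs the worst-case instances.

## 2. Preliminary

We begin with the usual optimality condition.

**Theorem 2.1** ([11]). *A point $\hat x\in K$ is $Nr(K)$ if and only if*
$$\hat x^tp\ge\|\hat x\|^2\ \ (p\in P),\qquad \hat x^tr\ge0\ \ (r\in R).\tag{2.1}$$

Let $V$ be a finite set of nonzero vectors generating a pointed cone, and let $\omega$ be a real function on $V$. A subset $V'\subseteq V$ is a *cell* for $\omega$ if some linear function $\ell$ satisfies $\ell\le\omega$ on $V$, with equality exactly on $V'$.

**Theorem 2.2** ([7, Chapter 2]). *The cells form a polyhedral subdivision of $Cone(V)$. In particular, faces of cells are cells, and the cones of distinct cells have disjoint relative interiors. On a face of $Cone(V)$, this subdivision coincides with the one defined by the restriction of $\omega$. It can be refined to a triangulation that uses only vectors of $V$.*

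We also use the upper bound theorem in the following weakened form.

**Theorem 2.3** ([16]). *A triangulated $(D-1)$-sphere with at most $m$ vertices has at most $2\binom m{\lfloor D/2\rfloor}$ maximal simplices.*

## 3. Algorithm $\mathcal N_P$ and an Upper Bound

We restate the algorithm of [11], which assumes that $Cone(R)$ is pointed. For $R=\emptyset$ it is the algorithm of [15].

**Algorithm $\mathcal N_P(P,R)$**

**Step 0:** Choose $w_0\in K$ and put $k:=1$. If $w_0^tr\ge0$ for all $r\in R$, put $x_0:=w_0$. Otherwise compute $z_0:=Nr(C(R))$ by calling $\mathcal N_P(R,\emptyset)$, and put $x_0:=w_0+\mu z_0$, where $\mu:=\max_{r\in R}(-w_0^tr/z_0^tr)$.

**Step 1:** Put $\alpha_k:=\min_{p\in P}x_{k-1}^tp$. If $\|x_{k-1}\|^2\le\alpha_k$, return $x_{k-1}$. Otherwise put
$$P_k:=\{p\in P\mid x_{k-1}^tp=\alpha_k\},\qquad R_k:=\{r\in R\mid x_{k-1}^tr=0\}.$$

**Step 2:** Call $\mathcal N_P(P_k,R_k)$ to obtain $y_k:=Nr(F_k)$, where $F_k:=C(P_k)+Cone(R_k)$.

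**Step 3:** If $y_k$ satisfies (2.1), return $y_k$.

**Step 4:** Let $\lambda_k$ be the largest $\lambda$ for which $x=(1-\lambda)x_{k-1}+\lambda y_k$ satisfies
$$x^ty_k\le x^tp\ \ (p\in P\setminus P_k),\qquad x^tr\ge0\ \ (r\in R\setminus R_k).\tag{3.1}$$
Put $x_k:=(1-\lambda_k)x_{k-1}+\lambda_ky_k$ and $k:=k+1$, and go to Step 1.

Thus $I$ counts the executions of Step 2 in the outermost call, and $W$ includes the calls made in Step 0. If the algorithm returns in Step 3, we put $\lambda_k=1$ and $x_k=y_k$. The first lemma is essentially contained in [11], and we include a short proof.

**Lemma 3.1.** *If $Cone(R)$ is pointed, $\mathcal N_P$ returns $Nr(K)$ after finitely many steps. The $F_k$ are distinct proper faces of $K$. For every $x$ on the segment $[x_{k-1},x_k]$, the point $y_k$ minimizes $x^tv$ over $v\in K$.*

Proof: We use induction on $\dim K$, first for $R=\emptyset$ and then in general. Pointedness gives $z_0\ne0$, so $z_0^tr\ge\|z_0\|^2>0$ for $r\in R$. Hence $x_0\in K$ and $x_0^tr\ge0$ for $r\in R$.

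Suppose that $x_{k-1}$ has these two properties. A point returned in Step 1 or Step 3 is then optimal by Theorem 2.1. If Step 2 is reached, $F_k$ is the face on which $x_{k-1}^tv$ is minimal. It is proper because it does not contain $x_{k-1}$.

For generators in $P_k$ and $R_k$, the inequalities of the form (3.1) are equalities at $\lambda=0$, and they hold at $\lambda=1$ because $y_k=Nr(F_k)$. For the other generators they are strict at $\lambda=0$. Hence $\lambda_k>0$, and all the inequalities hold on $[0,\lambda_k]$. This proves the last assertion.

If Step 4 is reached, some inequality fails at $\lambda=1$. So $\lambda_k<1$, and $x_k$ inherits the two properties. Suppose that $F_{k+1}$ is formed. It contains $y_k$. The generator that determines $\lambda_k$ belongs to $P_{k+1}$ or $R_{k+1}$, and it violates (2.1) at $y_k$. Therefore $\|y_{k+1}\|<\|y_k\|$, and no face occurs twice. □

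We parametrize the polygonal path $x_0,x_1,\dots$ by a time $\tau\ge0$. On the $k$th segment we put $y(\tau)=y_k$ and let $x(\tau)$ solve $x'=y-x$. A segment with $\lambda_k=1$ takes infinite time. Define
$$f(x)=\tfrac12\|x\|^2-\min_{v\in K}x^tv .$$

**Lemma 3.2.** *The path $x(\tau)$ ends at, or tends to, $Nr(K)$. Except at its breakpoints, $\frac{d}{d\tau}f(x(\tau))=-\|x(\tau)-y(\tau)\|^2$.*

Proof: By Lemma 3.1, $f(x)=\frac12\|x\|^2-x^ty_k$ on the $k$th segment. Differentiate this along $x'=y_k-x$. □

We now count the calls. Let
$$V=\{(p,1)\mid p\in P\}\cup\{(r,0)\mid r\in R\},\qquad \hat K=Cone(V).$$
This cone is pointed. Each nonempty face $F$ of $K$ corresponds to a face $\hat F$ of $\hat K$. We identify $r$ with $(r,0)$. For $\epsilon=\pm1$, let $\omega_\epsilon$ be $0$ on the vectors $(p,1)$ and $\epsilon$ on $R$.

A call is described by the sequence of polyhedra leading to it. This sequence consists of faces $K\supsetneq F^1\supsetneq\dots\supsetneq F^j$ passed on in Step 2, possibly followed by polytopes $G^0\supsetneq\dots\supsetneq G^l$. Here $G^0$ is the convex hull of the ray set of $F^j$ (of $K$ if $j=0$), passed on in Step 0, and each later $G^i$ is a face of its predecessor. By Lemma 3.1, different calls have different sequences.

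**Lemma 3.3.** *Let $g$ be the first index with $0\notin\operatorname{aff}G^g$, or $l+1$ if there is none.*

*(a) The cones $\hat F^1,\dots,\hat F^j,Cone(G^0),\dots,Cone(G^{g-1})$ form a strictly decreasing chain of proper faces of $\hat K$. For $i<g$, the generators of $G^i$ are the elements of $R\cap Cone(G^i)$.*

*(b) For some $\epsilon$, the generator sets of $G^g,\dots,G^l$ are cells for $\omega_\epsilon$ of strictly decreasing dimensions.*

Proof: The cone $Cone(G^0)$ is the face of $\hat F^j$ on which the last coordinate vanishes. If $0<i<g$, a hyperplane exposing $G^i$ in $G^{i-1}$ contains the origin. It therefore exposes $Cone(G^i)$ in $Cone(G^{i-1})$. This gives (a).

For (b), suppose that $g\le l$, and put $G^{-1}=G^0$. Take an inequality $a^tr\le\beta$ that is valid on $G^{g-1}$ and tight exactly on $G^g$. Since $0\notin\operatorname{aff}G^g$, some $c$ satisfies $c^tr=1$ on $G^g$. For small $\delta>0$, the inequality $(a+\delta c)^tr\le\beta+\delta$ is valid for the generators of $G^{g-1}$, is tight for the same generators as before, and has a nonzero right-hand side.

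Dividing by $|\beta+\delta|$ shows that the generators of $G^g$ form a cell for $\omega_\epsilon$ on the face $Cone(G^{g-1})$, where $\epsilon$ is the sign of $\beta+\delta$. By Theorem 2.2 they form a cell of $V$. Since $G^g$ lies in the hyperplane $c^tr=1$, its faces correspond to faces of this cell. □

**Lemma 3.4.** *If $Cone(R)$ is pointed, then for all choices of initial points*
$$W\le4^{n+1}n^{\lceil n/2\rceil}m^d .$$
*If also $m\ge n$, then $I\le2^{n+1}\binom md$.*

Proof: Let $D=\dim K$. We may assume that $D\ge1$. Fix a triangulation $\Delta_\epsilon$ refining the subdivision for $\omega_\epsilon$. On the relative boundary of $\hat K$ it induces a triangulated $(D-1)$-sphere. By Theorem 2.3, this sphere has at most $U=2\binom m{\lfloor D/2\rfloor}$ maximal simplices, each with $D$ vertices.

Lemma 3.3 associates with each call a sign $\epsilon$ and a nested sequence of cones in the boundary of $\hat K$. Each of these cones is triangulated by $\Delta_\epsilon$. Working upward from the smallest cone, choose in each cone a simplex of full dimension that contains the simplex chosen before. Extend the last one to a maximal simplex of the boundary. Order its vertices so that every chosen simplex is an initial segment.

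Record $\epsilon$, this ordered simplex, and two subsets of $\{1,\dots,D\}$: the sizes of the simplices chosen for the cones in (a), and the sizes of those chosen for the cells in (b).

The record determines the call. Indeed, a cone in (a) is the smallest face of $\hat K$ containing its simplex, and a cell in (b) is the smallest cell whose cone contains its simplex. The last coordinate distinguishes the cones $\hat F^i$ from the cones $Cone(G^i)$. Hence
$$W\le2\cdot U\,D!\cdot4^D\le4^{D+1}D^{\lceil D/2\rceil}m^{\lfloor D/2\rfloor}.$$

In the same way, each proper face of $K$ is determined by one simplex of the boundary. So $I\le2^DU$. □

To remove pointedness we project out the lines contained in $K$, using the same recursion to find them.

**Algorithm $\mathcal N_G(P,R)$**

**Step 0:** Choose $w_0\in K$.

**Step 1:** If $R=\emptyset$, go to Step 3. Call $\mathcal N_P(R,\emptyset)$, starting every call at a generator and carrying the convex coefficients of all iterates. If the output is nonzero, go to Step 3.

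**Step 2:** The output has the form $0=\sum_r\mu_rr$. Choose $\bar r$ with $\mu_{\bar r}>0$. Replace $w_0$ and every $v\in P\cup R$ by its image under $v\mapsto v-(\bar r^tv/\|\bar r\|^2)\bar r$. Delete zero vectors from $R$ and go to Step 1.

**Step 3:** Return the output of $\mathcal N_P(P,R)$ started at $w_0$.

**Theorem 3.5.** *For arbitrary $P$, $R$ and initial points, $\mathcal N_G$ returns $Nr(K)$ after at most*
$$(n+1)\,4^{n+1}n^{\lceil n/2\rceil}m^{\lfloor n/2\rfloor}$$
*calls of $\mathcal N_P$. It solves no linear systems. Apart from the choice of initial points, it uses $O(mn)$ arithmetic operations per call on average, and hence $O(m^{\lfloor n/2\rfloor+1})$ operations for fixed $n$.*

Proof: In Step 2 we have $-\bar r\in Cone(R)$. So $K$ is invariant under translation along $\bar r$, and its projection is $K\cap\bar r^\perp$. This set has the same minimum norm point as $K$.

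Each projection lowers the dimension of the span of $R$, so Step 1 calls $\mathcal N_P$ at most $n$ times. In Step 3 we have $0\notin C(R)$, so $Cone(R)$ is pointed. Lemmas 3.1 and 3.4 apply to each of these at most $n+1$ runs.

Finally, a call uses $O(mn)$ operations of its own, plus $O(mn)$ for each call that it issues. □

## 4. Worst-Case Instances

### 4.1 Many iterations in the outermost call

Let $n=2d$, let $h\ge2$ be an integer, and put $N=h^d$. We write a point of $E^n$ as $(\xi,\eta,z)$, where $z=(z_1,z_1',\dots,z_{d-1},z_{d-1}')$. Let $o(j)$ be $1$ for odd $j$ and $0$ for even $j$.

Let $Q$ consist of the points $q_{ij}$, for $1\le i\le d$ and $0\le j\le h$, with the following coordinates. All other coordinates are zero.

- $\xi=dj/h$ if $i=d$.
- $\eta=1+dh^{-2d}j^2$ if $i=1$, and $\eta=1+dh^{-2(d-i+1)}(j^2-o(j))$ if $i>1$.
- $(z_i,z_i')=(1,\,j/h)$ if $i<d$.
- $(z_{i-1},z_{i-1}')=(-1,\,-o(j))$ if $i>1$.

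Let $\varphi_i$ be the piecewise linear function on $[0,1]$ that agrees with $X^2$ at the multiples of $h^{-i}$.

**Lemma 4.1.** *The section $C(Q)\cap\{z=0\}$ lies over $0\le\xi\le1$, and its lower boundary is $\eta=1+\varphi_d(\xi)$.*

Proof: Consider a convex combination of $Q$ with $z=0$. The equations $z_i=0$ say that the points with each value of $i$ have total weight $1/d$. Their weights, multiplied by $d$, define a random variable $J_i\in\{0,\dots,h\}$. Put $X_i=\mathbb EJ_i/h$. The equations $z_i'=0$ say that $X_{i-1}=\Pr(J_i\text{ is odd})$ for $i>1$. Define $X_0$ by the same formula, and put
$$Y_0=X_0,\qquad h^2Y_i=\mathbb EJ_i^2-X_{i-1}+Y_{i-1}.$$
Then $\xi=X_d$ and $\eta=1+Y_d$. We show by induction that $Y_i\ge\varphi_i(X_i)$. This holds with equality for $i=0$.

Let $\mu=\mathbb EJ_i$, let $a$ be an even integer nearest to $\mu$, and put $\pi=|\mu-a|\le1$. Every integer $s$ satisfies $s^2\ge o(s)$ and $s^2\ge2|s|-o(s)$. Hence
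$$\mathbb E(J_i-a)^2\ge\max\{X_{i-1},\,2\pi-X_{i-1}\}=\pi+|\pi-X_{i-1}|.$$
We have $\mathbb EJ_i^2=\mathbb E(J_i-a)^2+\mu^2-\pi^2$, and the function $\varphi_{i-1}(X)-X$ is $1$-Lipschitz. Therefore
$$h^2Y_i\ge\mu^2-\pi^2+\varphi_{i-1}(\pi)=h^2\varphi_i(X_i).$$
The last equality follows from $\varphi_i(X)-X^2=h^{-2i}\rho(h^iX)$, where $\rho(u)=(u-\lfloor u\rfloor)(\lceil u\rceil-u)$ is even and has period $1$.

Conversely, let $X_d\in[0,1]$ be given. Choose $J_d,J_{d-1},\dots,J_1$ in this order, each supported on the integers adjacent to its prescribed mean. Then $X_{i-1}=\pi$ at every step, and equality holds throughout. □

The lower boundary has the vertices $v_l=(l/N,\,1+l^2/N^2,\,0)$ for $0\le l\le N$. Its edges lie on the lines $\eta=1+\psi_l(\xi)$, where
$$\psi_l(\xi)=\frac{2l-1}N\,\xi-\frac{l(l-1)}{N^2}\qquad(1\le l\le N).$$
By linear programming duality, there are vectors $\zeta_l$ such that
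$$\eta\ge1+\psi_l(\xi)-\zeta_l^tz\quad\text{on }Q.\tag{4.1}$$
Let $L$ be a positive integer with $\|\zeta_l\|\le L$ for all $l$. By Cramer's rule we can take $\log L$ polynomial in $d$ and $\log h$.

Put $\Gamma=24d^2$. For $d\ge2$, let $c_1,\dots,c_{2d-1}\in E^{2d-2}$ be the unit coordinate vectors and the vector $(-1,\dots,-1)$, all multiplied by $3(4d-3)$. A unit vector either has a coordinate at most $-1/(4d-3)$ or has coordinate sum at least $1/(4d-3)$. Hence
$$1\le\|c_i\|\le\Gamma,\qquad \min_iz^tc_i\le-3\|z\|\quad\text{for all }z.\tag{4.2}$$
For $d=1$ there is no $z$-coordinate, and $c_1$ is the empty vector.

Put
$$M=\Gamma\max\{NL,\,8(3d+2)\},\qquad T=400\,\Gamma M^4N^3,$$
$$P=\{(\xi,\eta,Tz)\mid(\xi,\eta,z)\in Q\}\cup\{(-M,1,Tc_i)\mid1\le i\le2d-1\}.$$
We call the last $2d-1$ points *guards*. We have $|P|=d(h+3)-1$ and $v_l\in C(P)$ for all $l$.

On $C(P)$ we have $-M\le\xi\le d$, $1\le\eta\le d+1$ and $\|z\|\le\Gamma T$. In particular, $\|(\xi,\eta)\|\le2M$ and $Nr(C(P))=v_0$. Since $\psi_l(-M)\le-L\Gamma$, the points $(-M,1,c_i)$ also satisfy (4.1). Therefore
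$$\eta\ge1+\psi_l(\xi)-L\|z\|/T\quad\text{on }C(P).\tag{4.3}$$

**Lemma 4.2.** *Start $\mathcal N_P(P,\emptyset)$ at any point of $P$ if $d\ge2$, and at the guard if $d=1$. Then $I\ge N-1$.*

Proof: We follow the path of Lemma 3.2, using subscripts $x$ and $y$ for the coordinates of $x(\tau)$ and $y(\tau)$. Put $\sigma=-\xi_x/\eta_x$ and $\delta=9M^2/T\le1$.

We first find a time $\tau_1$ such that
$$\sigma(\tau_1)\ge2,\qquad\|z_x(\tau)\|\le\delta\quad\text{for all }\tau\ge\tau_1.\tag{4.4}$$
For $d=1$ we take $\tau_1=0$, so let $d\ge2$.

Suppose that $\|z_x\|\ge\delta$. By (4.2), some guard $p$ has $x^tp\le4M^2-3T\|z_x\|$. Since $\|z\|\le2$ on $Q$, every point $p$ other than a guard has $x^tp\ge-4M^2-2T\|z_x\|$. As $T\|z_x\|\ge9M^2$, only guards minimize $x^tp$. By Lemma 3.1,
$$(\xi_y,\eta_y)=(-M,1),\qquad z_x^tz_y\le-3T\|z_x\|.$$
So $\|z_x\|$ decreases at rate at least $3T$ whenever it is at least $\delta$. It reaches $\delta$ at some time $\tau_1$ and never exceeds $\delta$ afterwards.

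Initially $\|z_x\|\ge T$, and always $\|z_x'\|\le2\Gamma T$. Hence $\tau_1\ge1/(4\Gamma)$, and
$$\xi_x(\tau_1)\le d-(1-e^{-\tau_1})M\le d-\frac M{8\Gamma}\le-2(d+1).$$
This proves (4.4).

Next, $f(x(\tau_1))\le6M^2+\delta^2/2+\delta\Gamma T$, while $f(x)\ge\frac12\|x\|^2-x^tv_0\ge-\frac12$ for all $x$. Lemma 3.2 gives
$$\int_{\tau\ge\tau_1}\|x-y\|^2\,d\tau\le16\,\Gamma M^2.\tag{4.5}$$

Fix $l$ with $1\le l\le N-1$. After time $\tau_1$, the value of $\sigma$ passes from at least $2$ to the limit $0$, and $|\sigma'|\le3M^2$. So the inequality
$$|\sigma-2l/N|\le1/(2N)\tag{4.6}$$
holds for a total time of at least $1/(3M^2N)$. By (4.5), at one of these times $\|x-y\|^2\le48\Gamma M^4N$, and hence $\|z_y\|\le8\Gamma M^2N$. We consider this time.

Lemma 3.1 gives $x^ty\le x^tv_l$. Dividing by $\eta_x\ge1$, we obtain
$$\eta_y-\sigma\xi_y\le1+\frac{l^2}{N^2}-\frac{\sigma l}N+\delta\|z_y\|.$$
On the other hand, (4.3) for $l$ and $l+1$, together with (4.6), gives
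$$\eta_y-\sigma\xi_y\ge1+\frac{l^2}{N^2}-\frac{\sigma l}N+\frac{|\xi_y-l/N|}{2N}-\frac LT\|z_y\|.$$
Therefore
$$|\xi_y-l/N|\le2N\Bigl(\delta+\frac LT\Bigr)\|z_y\|\le\frac{160\,\Gamma M^4N^2}T<\frac1{2N}.$$
So different values of $l$ yield different points $y_k$. □

**Theorem 4.3.** *Let $n\ge2$ and $m\ge4n$. There is an instance in $E^n$ with at most $m$ generators for which*
$$I\ge(m/n)^{\lfloor n/2\rfloor}.$$
*This holds for every initial point in $P$ if $n\ge4$, and for one initial point in $P$ if $n\le3$, however the subproblems in Step 2 are solved. The coordinates are rationals of bit length polynomial in $n$ and $\log m$. The polyhedron can be taken bounded or unbounded.*

Proof: Use the construction in $E^{2d}\subseteq E^n$ with $h=\lfloor m/d\rfloor-3$. Then $|P|\le m-1$. Since $m\ge8d$,
$$h\ge\frac{m+1}d-4\ge\frac mn+\frac1d .$$
Hence $h^d-1\ge(m/n)^d$, and Lemma 4.2 applies. The bound on the bit length follows from the choice of $L$, $M$ and $T$.

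For an unbounded instance, add the ray $r=(0,1,0)$. Since $x^tr\ge1$ on $C(P)$, this ray does not affect the run. □

### 4.2 The cost of the recursion

Let $0<\varepsilon\le1/4$ and $\gamma=\varepsilon/4$. With the unit coordinate vectors $e_i$, put $b_1=e_1$ and $b_i=e_i+\varepsilon e_{i-1}$ for $2\le i\le n$. Let $r_1,\dots,r_n$ be the dual basis, and take
$$P=\{w\},\qquad w=-\sum_i\gamma^ir_i,\qquad R=\{r_1,\dots,r_n\}.\tag{4.7}$$
The singular values of the matrix $(r_1,\dots,r_n)$ lie between $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$.

The Gram matrix $H$ of the $b_i$ is tridiagonal. Its diagonal entries lie in $[1,2]$, and the entries next to the diagonal equal $\varepsilon$. For $x\in E^n$ put
$$a_i(x)=r_i^tx,\qquad\nu_i(x)=(Ha(x))_i+\gamma^i .$$
Then $x=w+\sum_i\nu_i(x)r_i$.

For $J\subseteq\{1,\dots,n\}$, let $K_J=w+Cone(\{r_i\mid i\notin J\})$. By Theorem 2.1, $Nr(K_J)$ is characterized by
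$$\nu_i=0\ \ (i\in J),\qquad a_i\ge0,\ \ \nu_i\ge0,\ \ a_i\nu_i=0\ \ (i\notin J).\tag{4.8}$$

For an index set $S$, let $y(S)$ be the point with $\nu_i=0$ for $i\in S$ and $a_i=0$ for $i\notin S$. It is unique because $H$ is positive definite. As in Gale's evenness condition, we call $S$ *even* if each of its maximal intervals of consecutive integers has even length.

**Lemma 4.4.** *Let $S$ be even. On each maximal interval of $S$, the signs of $a_i(y(S))$ are $-,+,\dots,-,+$. Moreover, $\nu_i(y(S))>0$ for $i\notin S$.*

Proof: On a maximal interval starting at $i$, put $\beta_s=(-1)^{s+1}a_{i+s}/\gamma^i$ for $s=0,1,\dots$. With $\beta_s=0$ outside the interval, the equations for $y(S)$ become
$$H_{i+s,i+s}\beta_s-\varepsilon(\beta_{s-1}+\beta_{s+1})=(-\gamma)^s .$$
By the Neumann series, the matrix of this system has a nonnegative inverse with row sums at most $1/(1-2\varepsilon)\le2$. In particular, $\beta_0\le2$.

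Substitute $\gamma^s/2$ for $\beta_s$ on the interval. The left-hand side becomes at most $1$ for $s=0$. For $s\ge1$ it becomes at most $\gamma^s-\varepsilon\gamma^{s-1}/2=-\gamma^s$. Since the inverse is nonnegative, the true solution satisfies $\beta_s\ge\gamma^s/2>0$. This gives the signs.

Now let $i\notin S$, and put $a_0=a_{n+1}=0$. Evenness gives $a_{i-1}\ge0$, and the bound on $\beta_0$ gives $a_{i+1}\ge-2\gamma^{i+1}$. Hence
$$\nu_i=\varepsilon(a_{i-1}+a_{i+1})+\gamma^i>0.\qquad\square$$

**Theorem 4.5.** *For the instance (4.7), the initial points of the calls can be chosen so that*
$$W\ge(n-1)!!\ge\sqrt{(n-1)!}\,.$$
*Each initial point can be taken arbitrarily close to the solution of its call.*

Proof: Let $S$ be even. We say that a call on $K_J$ has *type $S$* if either $J=S=\emptyset$, or $J=S\setminus\{j\}$ for some $j\in S$ with $a_j(y(S))>0$. In the first case, all references to $j$ below are to be omitted. By (4.8) and Lemma 4.4, a call of type $S$ has the solution $y(S)$.

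Let $u_1<\dots<u_q$ be the indices outside $S$, and suppose that $q\ge2$. For $1\le k<q$, the set $S_k=S\cup\{u_k,u_{k+1}\}$ is even. In their common interval, $u_k$ has an odd position and $u_{k+1}$ has an even position. Hence
$$a_{u_k}(y(S_k))<0<a_{u_{k+1}}(y(S_k)),\tag{4.9}$$
and a call on $K_{S\cup\{u_k\}}$ has type $S_k$. We show that a call of type $S$ can be made to issue all these $q-1$ calls.

For $\theta>0$, let $w_0$ be the point with $\nu_i=0$ on $S$, with $a_{u_1}=\theta$, and with $a_i=0$ for all other $i\notin S$. It tends to $y(S)$ as $\theta\to0$. For small $\theta$, Lemma 4.4 shows that $w_0\in K_J$, and we have $a_j(w_0)>0$. Thus Step 0 gives $x_0=w_0$.

We claim that for $1\le k\le q$ and small $\theta$:

- the point $x_{k-1}$ tends to $y(S)$ as $\theta\to0$;
- among the indices $i\notin J$, the number $a_i(x_{k-1})$ is positive for $i=j$ and $i=u_k$, and zero otherwise.

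This holds for $k=1$. Suppose that it holds for some $k<q$. Since $x_{k-1}\ne y(S)$, Step 1 does not return. Step 2 issues the call on $K_{S\cup\{u_k\}}$ and obtains $y_k=y(S_k)$. By (4.9), Step 3 does not return.

Only $r_j$ and $r_{u_k}$ can restrict $\lambda_k$ in Step 4. The bound imposed by $r_{u_k}$ is
$$\frac{a_{u_k}(x_{k-1})}{a_{u_k}(x_{k-1})-a_{u_k}(y_k)},$$
which is positive and tends to $0$ with $\theta$. Any bound imposed by $r_j$ stays away from $0$. So for small $\theta$ the ray $r_{u_k}$ determines $\lambda_k$, and (4.9) gives the claim for $k+1$.

Each of the $q-1$ issued calls has a type whose complement has $q-2$ elements. We choose their initial points in the same way. The outermost call has type $\emptyset$ and $q=n$. Hence $W\ge(n-1)(n-3)\cdots=(n-1)!!$. Finally, $((n-1)!!)^2\ge(n-1)!$. □

Scaling the rays to unit length, as in [11], does not change any of the calls counted in this proof.

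**Corollary 4.6.** *Let $I(m,n)$ and $W(m,n)$ be the maxima of $I$ and $W$ over all pointed instances in $E^n$ with at most $m$ generators and over all initial points.*

*(a) For $n\ge2$ and $m\ge4n$,*
$$(m/n)^{\lfloor n/2\rfloor}\le I(m,n)\le4(33m/n)^{\lfloor n/2\rfloor}.$$

*(b) For fixed $n\ge2$, $W(m,n)=\Theta(m^{\lfloor n/2\rfloor})$. If Step 1 scans all generators, the worst-case number of operations is $\Theta(m^{\lfloor n/2\rfloor+1})$.*

*(c) Uniformly for $m>n\ge3$, $\log W(m,n)=\Theta(n\log m)$.*

Proof: Since $d\ge n/3$, we have $2^{n+1}\binom md\le4(12em/n)^d$. So (a) follows from Lemma 3.4 and Theorem 4.3. The same two results give (b), because the instance of Theorem 4.3 has at least $m/2$ points.

The upper bound in (c) follows from Lemma 3.4. For the lower bound, use Theorem 4.3 if $m\ge4n^2$ and Theorem 4.5 otherwise. □

## 5. Concluding Remarks

The two lower bounds have different causes. Theorem 4.3 concerns the path of the outermost call, which is the steepest descent path of $f$. It remains valid if the subproblems are solved by Wolfe's method, as suggested in [11], or by any other exact method. Theorem 4.5 comes from solving the same faces repeatedly. It shows that the recursion can take longer than examining all $2^n$ faces once.

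Two questions remain open. For $m=n+1$, our bounds place $W(m,n)$ between $n^{(1/2-o(1))n}$ and $n^{(1+o(1))n}$, and we have not determined the constant in the exponent. Also, Theorem 4.5 uses the freedom in Step 0. We do not know whether superexponential growth occurs when every call starts at a generating point.
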